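\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ly}{\mathcal L}

\begin{document}

\title{The Asymptotically Optimal Critical Speed of Search for Smart Evaders by Large Swarms of Fast Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smart evaders of speed at most $V_T$ start in a disk of radius $R_0$, and $n$ agents with line sensors of length $2r$ must detect all of them. The known pincer and same-direction protocols need speeds above $V_{LB}=\pi R_0V_T/(nr)$, which has been regarded as a universal lower bound. We determine the critical speed $V_c$, optimized over all protocols, for large swarms of fast agents. When first $n$ and then $V_{LB}/V_T$ tend to infinity, $V_c^2=V_{LB}^2-(\pi^2/3+o(1))V_T^2$. In this regime detection is therefore possible below $V_{LB}$. The protocol that achieves it lets the evader region bulge out of its initial disk and holds it in the shape of a rotating tooth. The matching lower bound assumes nothing about the agents' paths or the shape of the evader region. We also prove that $V_c^2\ge V_{LB}^2-C_0V_T^2$, with an absolute constant $C_0$, for every number of agents and all parameters.
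\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ur} goal is to find the lowest speed $V_s$ at which $n$ sweepers, each carrying a line sensor of length $2r$, can guarantee the detection of all evaders that start in a disk of radius $R_0$ and move at speed at most $V_T$. Francos and Bruckstein \cite{source} compare four protocols for this task: circular and spiral sweeps, performed either in one direction or in pincer movements. They find that the spiral pincer sweep is nearly optimal, because its critical speed is only slightly above the benchmark
\begin{equation}
V_{LB}=\frac{\pi R_0V_T}{nr}.
\label{eq:LB}
\end{equation}
We extend the comparison from four protocols to all protocols. For large swarms of fast sweepers the optimum turns out to lie below $V_{LB}$, and we find the leading term of the difference exactly.

\subsection{Overview of Related Research}
Patrols against moving targets go back to Koopman \cite{koopman}. Guaranteed search of an expanding region with disk sensors is studied by McGee and Hedrick \cite{mcgee} and by Tang and \"Ozg\"uner \cite{tang}. In \cite{tro}, Francos and Bruckstein introduce pincer sweeps with line sensors and derive (\ref{eq:LB}) by equating the sweeping rate $2nrV_s$ with the spreading rate $2\pi R_0V_T$. Their later spiral sweeps for line formations \cite{spiral} are measured against the same benchmark.

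In \cite{channel}, Washburn bounds the width of a channel that one searcher can close by $2r\sqrt{1+V_s^2/V_T^2}$. We use his estimate of the relative speed of searcher and target. In \cite{barrier} he treats straight and circular barriers against an informed intruder. Recently, Boergens \cite{boergens} found the optimal width for one guard in a corridor over a range of speed ratios. His rising separators resemble the argument for the climbs in our Lemma~\ref{lem:flat}. Models in which area is removed from a spreading set at a bounded rate are surveyed by Bressan \cite{bressan}.

We also borrow three general ideas. Fine alternation between two states is the lamination of the calculus of variations \cite{muller}. The Fourier analysis of nearly round sets follows Hurwitz and Fuglede \cite{fuglede}. Adding a nonnegative kernel to a quadratic form, so that its Fourier transform acquires a sign, is the method of linear programming bounds \cite{cohn}.

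\subsection{Contributions}
Let $V_c$ be the infimum of the speeds at which some protocol detects all evaders.
\begin{itemize}
\item We construct the \emph{sawtooth sweep}. For each $\varepsilon>0$ it detects all evaders when $V_s^2\ge V_{LB}^2-(\pi^2/3-\varepsilon)V_T^2$, provided that $V_s/V_T$ is large and that $n$ is large in terms of $V_s/V_T$ and $\varepsilon$ (Theorem~\ref{thm:up}).
\item We prove that no protocol succeeds when $V_s^2<V_{LB}^2-(\pi^2/3+\varepsilon)V_T^2$, provided that $V_s/V_T$ and $n$ are large. With an absolute constant in place of $\pi^2/3+\varepsilon$, this holds for all parameters (Theorem~\ref{thm:low}).
\item Consequently, when first $n$ and then $V_{LB}/V_T$ tend to infinity,
\begin{equation}
V_c^2=V_{LB}^2-\Bigl(\frac{\pi^2}{3}+o(1)\Bigr)V_T^2 .
\label{eq:main}
\end{equation}
In the same limit the four protocols of \cite{source} need at least $V_{LB}+(1-o(1))V_T$.
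\end{itemize}
We do not compute the thresholds on $n$ and $V_s/V_T$, and we do not optimize the search time.

\section{Sawtooth Versus Pincer-based Sweeps}
A protocol prescribes in advance the center $z_i(t)$ and the continuously varying orientation of each sensor. The velocities $v_i=\dot z_i$ satisfy $|v_i|\le V_s$. The initial placement is free and sensors may overlap. An evader is a path of speed at most $V_T$ that starts in the initial disk. It is detected when it lies on a sensor. A protocol \emph{cleans} the disk if every evader is detected by some fixed finite time. We take $V_T=1$ and write
\[
V=V_s,\qquad \lambda=V_{LB}=\frac{\pi R_0}{nr}.
\]

The balance behind (\ref{eq:LB}) lets the whole boundary of the evader region spread. The part of the boundary that rests on a sensor does not spread, however, so a circle need not be the best shape. Suppose that the sensors gather in one step of height $2nr$, which travels around the region and leaves a spiral behind it. The radius of this tooth is roughly uniformly distributed on an interval of length $2nr$. Its area exceeds that of the circle with the same mean radius by about $\pi(nr)^2/3$, which adds $\pi^2/3$ to $\lambda^2$.

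This only motivates the constant. We must show that the disk can be turned into a tooth, and the tooth maintained, with almost no wasted motion. We must also show that no other behavior of the swarm does better.

\section{Sawtooth Sweep}
In this section every point of every sensor, and not only its center, moves at speed at most $V$.

\subsection{Straight Barriers}
A \emph{barrier} with parameters $(L,s,w)$ and width $K$ is an infinite row of sweepers with two properties:
\begin{itemize}
\item Sensor $i\in\mathbb Z$ stays within $Kr$ of the point $(2riL+wVt,\,(1-s)t)$.
\item No evader crosses the strip $|y-(1-s)t|\le Kr$ upward undetected.
\end{itemize}
Thus a unit length of sensor holds a length $L$ of front, the front advances at speed $1-s$, and the sweepers drift along it at speed $wV$. By scaling, the existence of a barrier does not depend on $r$. Put
\[
\mathcal C(s,w)=V+\frac{2s-1-sw^2}{2V}.
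\]

\begin{lem}\label{lem:flat}
Let $\mathcal K\subset(0,\infty)\times(-1,1)$ be compact and let $\eta>0$. For every sufficiently large $V$ there is a $K$ such that a barrier of width $K$ exists whenever $(s,w)\in\mathcal K$ and
\begin{equation}
0<Ls\le \mathcal C(s,w)-\eta/V .
\label{eq:cap}
\end{equation}
\end{lem}
\begin{proof}
Let $(\mu_0,\phi)$ range over a compact rectangle in $(0,\infty)\times(0,1)$. Set $\psi=2\mu_0/V$, $W=\sqrt{V^2-1}$ and
\[
g=\sin\psi+\sqrt{V^2-\cos^2\psi},\qquad \mu=g\tan(\psi/2).
\]
Then $\mu\to\mu_0$ as $V\to\infty$. Use a moving frame in which $(g,\mu-1)$ is added to every velocity. In this frame the sweepers follow one another along a fixed track $y=f(x)$, at equal time intervals of at most $2r/\mu$. The track repeats the sequence climb, turn, wall, turn.
\begin{itemize}
\item A \emph{climb} has velocity $(g+W,\mu)$ and lasts $(1-\phi)Hr$. The sensors are vertical.
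\item A \emph{wall} has velocity $\mu(\sin\psi,-\cos\psi)$ and lasts $\phi Hr$. The sensors lie along the track.
\item A \emph{turn} has velocity $(g,\mu-1+V/2)$ and lasts $12r/g$. The sensors rotate uniformly through the angle $\psi$.
\end{itemize}
The large number $H$ is chosen below. The true velocities on climbs and walls are $(W,1)$ and $(-g\cos\psi,1-g\sin\psi)$, both of length $V$. On a turn every point of a sensor has true speed $V/2+O(1)$.

An evader has $\dot x\ge g-1$ and $\dot y\le\mu$. It therefore passes the legs in order, with slope at most $o(1)$. Let $d=y-f(x)$ be its height above the track, and suppose that it is not detected.

On a climb, $d$ cannot rise from $-r$ to $r$. Indeed, $\mu t-y$ is nondecreasing, so $\mu t-f(x)$ would increase by at least $2r$ while $|d|\le r$. A sensor is at abscissa $x$ whenever $\mu t-f(x)$ belongs to a certain arithmetic progression of step at most $2r$, so the evader would be detected.

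A wall is always covered by sensors, except for a piece of length $r$ at each end. Over such a piece $d$ rises by at most $2r$. A turn has slope $\frac12+o(1)$ and horizontal extent $12r$, so there $d$ decreases, by at least $5r$ in total. Hence, once $d\le-4r$, the following bounds hold in cyclic order forever: $d\le r$ on a climb, $d\le-4r$ on entering a wall, $d<0$ on its covered part, $d\le2r$ on leaving it, and $d\le-3r$ on entering the next climb. The track stays within bounded distance of a line, so we have a barrier along that line.

We compute its parameters for the time interval $2r/\mu$. Let $\mathbf q$ be the mean velocity along the track and $\vartheta$ its inclination. Then $L=|\mathbf q|/\mu$ and $s=1-\cos\vartheta+\mu\cos\vartheta-g\sin\vartheta$, so that
\[
Ls=L(1-\cos\vartheta)+q_x-gq_y/\mu .
\]
Choose $H=H(V)$ so large that the turns change $\mathbf q$ by $O(V^{-3})$. Then $q_x/V\to2(1-\phi)$ and $q_y\to(1-2\phi)\mu_0$. Uniformly on the rectangle we obtain
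\begin{equation}
s\to\frac{\mu_0}{2(1-\phi)},\qquad w\to1-2\phi,
\label{eq:sw}
\end{equation}
together with $V\vartheta=sw+o(1)$ and $L/V=1/s+o(1)$. The linear form $q_x-gq_y/\mu$ equals $W$ on the climb velocity and $g$ on the wall velocity. Since $g=W+2\mu_0/V+o(1/V)$ and $2\phi\mu_0=s(1-w^2)+o(1)$,
\[
Ls=\frac{sw^2}{2V}+W+\frac{s(1-w^2)}{V}+o(1/V)=\mathcal C+o(1/V).
\]

The limit map (\ref{eq:sw}) is a homeomorphism onto $(0,\infty)\times(-1,1)$. Take the rectangle so large that its image has $\mathcal K$ in its interior. The actual map $(\mu_0,\phi)\mapsto(s,w)$ is continuous, so by degree theory it also covers $\mathcal K$ for large $V$. Shorter time intervals between sweepers give all smaller values of $L$.
\end{proof}

\subsection{Curved Barriers}
Let $\gamma(\alpha,t)$, with $\alpha\in\mathbb R/2\pi\mathbb Z$ and $0\le t\le T$, be a smooth family of embedded closed curves. Let $\mathbf t$ be the unit tangent and $\mathbf n$ the outer normal. Define $(L,s,w)$ by
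\[
\gamma_\alpha=L\,\mathbf t,\qquad \gamma_t=wV\,\mathbf t+(1-s)\,\mathbf n .
\]

\begin{lem}\label{lem:patch}
Let $V\ge4$. Suppose that, for some $\eta'>0$ and $K$, a barrier of width $K$ with parameters $(L,s+\eta',w)$ exists for every $(\alpha,t)$. Fix $\ell>2\pi$. For all large $n$, a swarm with $2nr=\ell$ can bring itself, and all undetected evaders that start inside $\gamma(\cdot,0)$, to within $1/20$ of the region bounded by $\gamma(\cdot,T)$.
\end{lem}
\begin{proof}
Divide the ranges of $\alpha$ and $t$ into $1/h$ equal parts, at points $\alpha_j$ and $t_k$. We first take $h$ small and then $r$ much smaller than $h^2/K$. Constants in $O(\cdot)$ do not depend on $h$ or $r$. In stage $k$, for $t_k\le t\le t_{k+1}$, consider the moving segments
\[
\gamma+(\alpha-\alpha_j)\gamma_\alpha+(t-t_k)\gamma_t+\eta'(t_{k+1}-t)\mathbf n,
\]
where $\alpha_j\le\alpha<\alpha_{j+1}$ and all coefficients are evaluated at $(\alpha_j,t_k)$. The sweepers with $2ri\in[\alpha_j,\alpha_{j+1})$ perform their part of the straight barrier along segment $j$.

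The ends of consecutive segments are $O(h^2)$ apart. Enclose each such pair of ends, with clearance $h^2$, in a closed square of sensors of side $O(h^2)$. The square translates with one of the two segments. The squares use sensor length $O(h)$ in total, which is less than $\ell-2\pi$.

Outside the squares, the strips of half-width $Kr$ around the segments are disjoint. Strips and squares form a closed chain. An undetected evader that starts inside the chain cannot enter a square. To get out, it must therefore cross one strip while staying outside the squares. There it is beyond the reach of the omitted sweepers of that infinite barrier, so the crossing is impossible.

At the end of the stage, all undetected evaders are within $O(h^2)$ of the region bounded by $\gamma(\cdot,t_{k+1})$. The next chain lies at distance $\eta'Th+O(h^2)$ outside that curve. Each sweeper is within $\eta'Th+O(h^2)$ of its next starting position. We stop the parameter $t$ while the sweepers move there at speed at most $V/2$. Reorienting the sensors during this pause adds only $O(r/h)$ to the speed of their tips. The evaders advance by at most $\eta'Th/2+O(h^2)$, so they start the next stage inside the chain. The lemma follows by induction on $k$.
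\end{proof}

\subsection{Sawtooth Sweep Speed Calculation}
Let $0<\omega<1$, and let $Z$ be a smooth $2\pi$-periodic function with mean zero and $Z'\ge-1$. Write a bar for the mean over a period, and set
\[
\sigma=1+\omega Z'>0,\qquad q=Z'^2-Z^2+\sigma-(2-\omega^2)\sigma^2 .
\]
Then
\begin{equation}
c_0:=-\overline q=\overline{Z^2}+1-\omega^2-(1-\omega^2)^2\,\overline{Z'^2}.
\label{eq:c0}
\end{equation}
Take for $Z$ a mollification of the sawtooth $\pi-\theta$, $0<\theta<2\pi$, and then take $\omega$ close to $1$. This makes $c_0$ as close to $\pi^2/3$ as we wish. From now on $Z$, $\sigma$, $q$ and a periodic primitive $Y$ of $Z$ are evaluated at $\theta-\omega t$.

Let $\chi(t)$ rise smoothly from $0$ to $1$ on $[0,T_0]$ and then remain $1$, with $\chi',\chi''=O(1/T_0)$. Put $\zeta=\chi Z$. We prescribe the front $\rho(\theta,t)$ in polar coordinates, and the sensor length $m$ per unit angle, by
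\begin{align*}
\rho^2&=V^2+c(t)+2V\zeta,\\
m&=1-\zeta_t+\frac{\zeta}{V}+\frac{q+c_0}{2V^2}.
\end{align*}
Here $c$ is smooth and $c(0)<c_0$ is fixed. Its derivative equals $C_1/V$ on $[0,T_0]$, decreases to $0$ on $[T_0,T_0+1]$, and then vanishes. The initial front is the circle of radius $\sqrt{V^2+c(0)}$, and $\overline m=1$.

The points of the front move with angular velocity
\[
\varpi=\omega+m^{-1}(\partial_t-V^{-1})(\chi'Y).
\]
Differentiation gives $m_t+(m\varpi)_\theta=0$. Hence the front has a parametrization $\gamma(\alpha,t)$ with $d\alpha=m\,d\theta$ at each time. With $\Lambda=\sqrt{\rho^2+\rho_\theta^2}$,
\[
L=\Lambda/m,\qquad s=1-\rho\rho_t/\Lambda,\qquad w=\varpi+O(1/V).
\]
Fix $T_0$ so large that, for all large $V$, the density $m$ is bounded away from zero and $(s,w)$ stays in the interior of a fixed compact set $\mathcal K\subset(0,\infty)\times(-1,1)$.

We verify (\ref{eq:cap}). On $[0,T_0]$ we have $\Lambda=V+\zeta+O(1/V)$, and so
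\[
m(\mathcal C-Ls)=\frac{C_1}{2V}+O(1/V).
\]
For large $V$ the implied constant does not depend on $C_1$. We fix $C_1$ so that the right side exceeds $1/V$. For $t\ge T_0$ we have $s=\sigma+O(1/V)$ and $w=\omega+O(1/V)$. Up to errors $O(V^{-2})$,
\begin{align*}
mLs&\le V\sigma+Z+\frac{c(0)+Z'^2-Z^2}{2V},\\
m\,\mathcal C&=V\sigma+Z+\frac{c_0+Z'^2-Z^2}{2V}.
\end{align*}
Thus (\ref{eq:cap}) holds strictly at all times, for some fixed $\eta>0$ and all large $V$.

\subsection{Sawtooth Sweep End-game}
After time $T_0+1$ the front rotates rigidly. In complex notation, $\gamma=e^{i\omega t}\gamma_0(\alpha)$. The slack in (\ref{eq:cap}) allows us to shrink it until the sensors can surround it completely.

\begin{thm}\label{thm:up}
For every $\varepsilon>0$ there is a $V_0$ with the following property. If $V\ge V_0$, $n\ge n_0(V,\varepsilon)$ and
\[
\lambda^2\le V^2+\pi^2/3-\varepsilon,
\]
then the sawtooth sweep cleans the disk.
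\end{thm}
\begin{proof}
Choose $Z$, $\omega$ and $c(0)$ with $\pi^2/3-\varepsilon<c(0)<c_0$, and fix a large $V$. After time $T_0+1$, continue the front as $\xi(t)e^{i\Theta(t)}\gamma_0(\alpha)$, where $\Theta'=\omega/\xi$. The factor $\xi$ decreases smoothly from $1$ until the front lies in the disk of radius $1/20$. Up to a rotation, $\gamma_\alpha=\xi\gamma_0'$ and $\gamma_t=i\omega\gamma_0+\xi'\gamma_0$. So $L$ only decreases, and $(s,w)$ changes arbitrarily little if $|\xi'|$ is small. Hence (\ref{eq:cap}) remains strict. By compactness it also holds for $(L,s+\eta',w)$ with some $\eta'>0$.

Choose the unit of length so that $\ell=2nr$ exceeds $2\pi$ by a small amount that depends only on $V$ and $\varepsilon$. Then $R_0=\lambda\ell/(2\pi)<\sqrt{V^2+c(0)}$. Lemmas~\ref{lem:flat} and~\ref{lem:patch} bring all sweepers and undetected evaders into the disk of radius $1/10$. In a further time $0.3$ the sweepers cover the sides of a regular $n$-gon of inradius $1/2$, while the evaders remain within radius $0.4$. The sensors then translate to the center. The polygon stays closed and shrinks to a point, so every evader is detected.
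\end{proof}

\section{Lower Bound for Arbitrary Sweeps}
\subsection{Evader Region Area Calculation}
We now take any protocol and replace each sensor by the disk of radius $r$ about its center. This only helps the sweepers. Boundary integrals are taken with respect to length, and $\nu$ is the outer normal.

\begin{lem}\label{lem:region}
After an arbitrarily small increase of $r$ and decrease of $R_0$, there are bounded open sets $E_t$ of positions of undetected evaders, with $|E_0|\ge\pi R_0^2-n\pi r^2$, such that the following holds outside a null set of times. The set $E_t$ has finite perimeter $P(t)$. Its reduced boundary $\partial E_t$ splits into a free part $\Gamma_0$ and parts $\Gamma_i\subset\{|x-z_i|=r\}$, on which $\nu$ points toward $z_i$. For bounded Borel $f$, in integrated form starting from $t=0$,
\begin{equation}
\frac{d}{dt}\int_{E_t}f=\int_{\Gamma_0}f+\sum_{i=1}^n\int_{\Gamma_i}f\,v_i\cdot\nu .
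\label{eq:transport}
\end{equation}
\end{lem}
The proof is in Appendix~A. We discard the null set and write $A(t)$ for the absolutely continuous version of $|E_t|$. We choose the unit of length so that $nr=\pi$, that is, $R_0=\lambda$.

The parts $\Gamma_1,\dots,\Gamma_n$ have total length at most $2\pi^2<20$. The vectors $a_i=-\int_{\Gamma_i}\nu$ satisfy $|a_i|\le2r$. Hence the unused sweeping rate $I=\sum_i(2rV-a_i\cdot v_i)$ is a sum of nonnegative terms, and
\begin{equation}
A'=|\Gamma_0|-\sum_ia_i\cdot v_i\ge(P-2\pi V)+I-20 .
\label{eq:area}
\end{equation}
We consider only times with $A\ge\pi V^2$, so $P\ge2\pi V$.

Fix $T\ge1$ and $0<\delta<1/4$, and put $M=20(T+3)$. Call a time \emph{round} if $P\le2\pi V+M$. We use two known facts.
\begin{itemize}
\item A bounded planar set of finite perimeter satisfies $\mathbf 1_E=\sum_j\pm\mathbf 1_{\Omega_j}$ almost everywhere. Here the $\Omega_j$ are bounded by rectifiable Jordan curves whose lengths $\ell_0\ge\ell_1\ge\dots$ sum to $P$ \cite{acmm}.
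\item A rectifiable Jordan curve of length $\ell_0$ around a region $\Omega$ satisfies Bonnesen's inequality $\ell_0^2-4\pi|\Omega|\ge\pi^2(R_{out}-R_{in})^2$, where $R_{out}$ and $R_{in}$ are the circumradius and inradius \cite{osserman}.
\end{itemize}
At a round time $4\pi^2V^2\le\sum_j\ell_j^2\le\ell_0P$, so $\ell_0\ge2\pi V-M$. The other curves, which we call \emph{minor}, have total length and total enclosed area $O(1)$. Let $b(t)$ be the centroid of the main region $\Omega=\Omega_0$. By Bonnesen's inequality, $\partial\Omega$ lies within $O(\sqrt V)$ of the circle of radius $V$ about $b(t)$.

A sweeper meets more evaders while moving inward than while moving outward, so we correct the area by the sweepers' radial positions. Take a smooth $\varphi$ with $\varphi(0)=0$ and $0\le\varphi'\le1$, such that $\varphi'=1$ on $[-\delta,\delta]$ and $\varphi'=0$ outside $[-2\delta,2\delta]$. Put $\Phi(x)=V\varphi(|x|/V-1)$ and $\bar V=\sqrt{V^2+1}$. At round times define
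\[
\Ly(t)=A(t)-\frac{2r}{\bar V}\sum_i\Phi\bigl(z_i(t)-b(t)\bigr).
\]
Note that $|\Ly-A|\le4\pi\delta$.

\subsection{The Limit Problem}
As $V$ and $n$ grow, a protocol that keeps $\Ly$ from increasing is described by three limit objects on the circle. These are the radial deviation $\zeta$ of the front, the sensor density $s$, and the sensor flux $j$. At each time $s$ is a measure of mass $2\pi$, and $j$ is a signed measure with $|j|\le s$. In the sense of distributions,
\begin{equation}
\zeta_t=1-s,\qquad s_t+j_\theta=0 .
\label{eq:limit}
\end{equation}
Write $s_k=\frac1{2\pi}\int e^{-ik\theta}ds$, and likewise $j_k$ and $\zeta_k$. The gain in $\lambda^2$ contributed by mode $k$ will be
\begin{gather*}
Q_0=1-j_0^2,\qquad Q_{\pm1}=2|s_1|^2-|j_1|^2,\\
Q_k=|\zeta_k|^2-|ik\zeta_k-j_k|^2\qquad(|k|\ge2).
\end{gather*}

\begin{lem}\label{lem:LQ}
For every $c>\pi^2/3$ there is a $T\ge1$ such that every such solution of (\ref{eq:limit}) on an interval $[0,\tau]$ with $\tau\ge T$ satisfies $\sum_k\int_0^\tau Q_k\,dt<c\tau$.
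\end{lem}
\begin{proof}
Suppose that there are counterexamples with $\tau\to\infty$. Since $|s_k|,|j_k|\le1$, for $|k|\ge2$ we have $Q_k\le1/(k^2-1)$ and $Q_k\le1-|\zeta_k|^2$. In particular $Q_k\le2/k^2$ for all $k\ne0$. It follows that $\int|\zeta_k|^2dt=O(\tau)$ for $|k|\ge2$. As $\zeta_k$ is $1$-Lipschitz, $\sup|\zeta_k|=O(\tau^{1/3})$. Fix Fej\'er weights $w_k=(1-|k|/k_0)_+$ with
\begin{equation}
\sum_{k\ne0}2(1-w_k)/k^2<c-\pi^2/3 .
\label{eq:fejer}
\end{equation}

Let $\kappa=\pi^2/3-2$. Define $G(t)=(\pi^2-t^2)/(4\pi)$ and $B(t)=\kappa/(2\pi)$ for $|t|\le\pi$, and let both vanish elsewhere. Their Fourier transforms are
\[
\hat G(\omega)=\frac{\sin\pi\omega-\pi\omega\cos\pi\omega}{\pi\omega^3},\qquad \hat B(\omega)=\kappa\frac{\sin\pi\omega}{\pi\omega}.
\]
With the kernels evaluated at $t-t'$ and $t,t'\in[0,\tau]$, put
\[
S_k=\iint\tfrac{G+B}2\,s_k(t)\overline{s_k(t')}+\tfrac{G-B}2\,j_k(t)\overline{j_k(t')}\;dt\,dt' .
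\]
The Fej\'er kernel shifted by $\pi$ is nonnegative, $|G-B|\le G+B$, and $|j|\le s$. Therefore
\begin{equation}
\sum_k(-1)^kw_kS_k\ge0 .
\label{eq:pos}
\end{equation}

Appendix~B shows that $\hat G-\hat B\le2$ and that, for $k\ne0$,
\begin{multline}
F_k(\omega):=2k^2-2(\omega^2-k^2)^2\\
+(-1)^k\omega^2\bigl[(k^2+\omega^2)\hat G+(k^2-\omega^2)\hat B\bigr]\le0 .
\label{eq:F}
\end{multline}
Since $s_0=1$ and $\frac12\int(G+B)=\pi^2/3-1$, Plancherel's theorem gives $\int Q_0\,dt+S_0\le\pi^2\tau/3$.

For $k\ne0$ take a smooth cutoff with bounded derivatives, supported in $[0,\tau]$ and equal to $1$ on $[1,\tau-1]$. Multiply $\zeta_k$ by it if $|k|\ge2$, and multiply $s_k$ by it if $|k|=1$. Recompute the derivatives $s_k=-\zeta_k'$ (for $|k|\ge2$) and $j_k=-s_k'/(ik)$. This changes $\int Q_k\,dt+(-1)^kS_k$ by $O(\tau^{2/3})$. By Plancherel's theorem the new value is
\[
\frac1{2\pi}\int\frac{F_k(\omega)}{2k^2\omega^2}\,|\hat s_k(\omega)|^2d\omega\le0 .
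\]
With (\ref{eq:pos}) we get $\sum_kw_k\int Q_k\,dt\le\pi^2\tau/3+o(\tau)$. In view of (\ref{eq:fejer}), this is a contradiction.
\end{proof}

\subsection{Critical Speed Bound}
The next lemma, proved in Appendix~C, transfers this estimate to actual protocols. Its thresholds on $V$ and $n$ depend only on $T$, $\delta$ and $c$.

\begin{lem}\label{lem:window}
Let $c>0$. Let $t_1<t_2\le t_1+T+1$ be round times, with $A\ge\pi(V^2+c)$ on $[t_1,t_2]$.

(a) There is a $C=C(T,\delta)$ such that, for large $V$ and all $n$,
\[
V\bigl(\Ly(t_2)-\Ly(t_1)\bigr)\ge\min\{0,\ \pi c(t_2-t_1)-C\}.
\]

(b) If $c>\pi^2/3$, $T$ is given by Lemma~\ref{lem:LQ} and $t_2-t_1\ge T$, then $\Ly(t_2)\ge\Ly(t_1)$ for large $V$ and $n$.
\end{lem}

\begin{thm}\label{thm:low}
Suppose that some protocol cleans the disk, with line sensors or even with disk sensors of radius $r$. For every $\varepsilon>0$, if $V$ and $n$ exceed a threshold that depends only on $\varepsilon$, then
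\[
\lambda^2\le V^2+\pi^2/3+\varepsilon .
\]
For all $V$ and $n$ we have $\lambda^2\le V^2+C_0$, where $C_0$ is an absolute constant.
\end{thm}
\begin{proof}
For the first statement take $c=\pi^2/3+\varepsilon/2$, $T$ from Lemma~\ref{lem:LQ}, and $\delta<\varepsilon/32$. For the second take $T=1$, $\delta=1/8$ and $c=C/\pi$. There we may assume that $V$ is large, since a protocol remains admissible when the speed limit is raised. In both cases Lemma~\ref{lem:window} gives $\Ly(t_2)\ge\Ly(t_1)$ when $T\le t_2-t_1\le T+1$. It suffices to prove
\begin{equation}
A(0)\le\pi(V^2+c)+8\pi\delta+C/V,
\label{eq:goal}
\end{equation}
because $A(0)\ge\pi(\lambda^2-\pi^2/n)$.

Assume that $A(0)>\pi(V^2+c)$, and let $t^*$ be the first time at which $A=\pi(V^2+c)$. We claim that $\Ly(t')\ge\Ly(t)-C/V$ for all round times $t<t'$ in $[0,t^*]$. If $t'\le t+T+1$, this is Lemma~\ref{lem:window}(a). Otherwise we advance $t$ by at least $T$ without decreasing $\Ly$, and repeat.

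If $[t+T,t+T+1]$ contains a round time, we move to it. If not, let $\bar t$ be the infimum of the round times after $t+T$, and move to a round time in $[\bar t,\min(\bar t+1,t')]$. By (\ref{eq:area}), $A'\ge M-20$ on $(t+T,\bar t)$, an interval of length at least $1$, and $A'\ge-20$ elsewhere. So $A$ grows by at least $20>8\pi\delta$, and $\Ly$ grows as well. This proves the claim.

By (\ref{eq:area}), $A$ increases before the infimum and after the supremum of the round times in $[0,t^*]$. In particular such times exist. The claim and the continuity of $A$ now give (\ref{eq:goal}).
\end{proof}

\section{Comparative Analysis of Sawtooth, Pincer and Same-direction Sweeps}
Applying the two theorems at speeds just above and just below $\sqrt{\lambda^2-\pi^2/3}$ gives the precise form of (\ref{eq:main}).

\begin{cor}
The critical speed $V_c(n,\lambda)$ over all protocols satisfies
\[
\lim_{\lambda\to\infty}\ \limsup_{n\to\infty}\ \Bigl|\lambda^2-V_c(n,\lambda)^2-\frac{\pi^2}3\Bigr|=0 .
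\]
\end{cor}

Table~\ref{tab} compares this with the earlier protocols. The circular speeds are given explicitly in \cite{source,tro}. As $n\to\infty$ with $\lambda$ fixed, the same-direction spiral condition \cite[eq.~(14)]{source} becomes $\lambda=V(W-1)/(V+1)$, where $W=\sqrt{V^2-1}$. Pincers do not traverse the extra angle $\beta_0$ in that condition, and omitting it gives $\lambda=VW/(V+1)$.

\begin{table}[ht]
\centering
\caption{Critical speeds in units of $V_T$, as $n\to\infty$ and then $\lambda\to\infty$}
\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Same-direction circular & $2\lambda+1$\\
Circular pincer & $2\lambda$\\
Same-direction spiral & $\lambda+2+O(1/\lambda)$\\
Spiral pincer & $\lambda+1+O(1/\lambda)$\\
Benchmark $V_{LB}$ & $\lambda$\\
Sawtooth, and optimum over all protocols & $\lambda-\frac{\pi^2}{6\lambda}+o(1/\lambda)$\\
\hline
\end{tabular}
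\end{table}

Thus the spiral pincer exceeds the optimum by about $V_T$, and $V_s\ge V_{LB}$ is not necessary for detection. The optimum also lies below $\sqrt{\lambda^2-1}$, the value obtained by applying Washburn's channel bound to the initial perimeter. That bound does not apply here, because the front is a closed curve whose shape the sweepers may change.

This freedom has a cost. The tooth reaches about $nr$ beyond the initial circle, a fraction of about $\pi/\lambda$ of $R_0$. Theorem~\ref{thm:up} therefore concerns detection, and not confinement within one sensor length of the initial disk.

\section{Conclusions}
For large swarms of fast sweepers, the least speed that guarantees detection satisfies $V_c^2=V_{LB}^2-(\pi^2/3+o(1))V_T^2$. In this regime the sawtooth sweep has a lower critical speed than the circular and spiral sweeps, whether pincer-based or same-direction, and no protocol improves its constant. For swarms of any size, $V_c^2$ cannot fall below $V_{LB}^2$ by more than a constant multiple of $V_T^2$. We leave open how many sweepers are needed to go below $V_{LB}$, and the exact optimum at a fixed speed ratio.

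\appendices
\section{}
We prove Lemma~\ref{lem:region}. Let $d(x,t)=\min_i|x-z_i(t)|$ and
\[
u(x,t)=\max_y\ \min\Bigl\{R_0+r-|y(0)|,\ \min_{t'\le t}d(y(t'),t')\Bigr\},
\]
where $y$ ranges over paths of speed at most $1$ with $y(t)=x$. Translating, truncating and extending paths shows that $u$ is Lipschitz in $(x,t)$. Clearly $u\le d$.

Where $u<d$, we have $u(x,t+h)=\max_{|x'-x|\le h}u(x',t)$ for small $h$. So $u_t=|\nabla u|$ almost everywhere on that set. Almost everywhere on the set $\{u=|x-z_i|\}$, the two functions have equal derivatives, so $u_t=-v_i\cdot\nabla u$. In particular, $u_t=0$ almost everywhere on $\{\nabla u=0\}$.

For a smooth $g$ with compactly supported derivative, the coarea formula now gives
\[
\int f\,\bigl[g(u)\bigr]_0^t\,dx=\int g'(\alpha)\int_0^t\!\!\int_{\{u=\alpha\}}f\,\frac{u_t}{|\nabla u|}\;dt'\,d\alpha .
\]
Apply this to countable dense families of $g$ and of continuous $f$, and use Fubini's theorem. For almost every $\alpha$, the sets $E_t=\{u(\cdot,t)>\alpha\}$ then satisfy (\ref{eq:transport}), as an identity of measures, outside a null set of times. Here $\nu=-\nabla u/|\nabla u|$, the part $\Gamma_0$ is where $u<d$, and the disks have radius $\alpha$. Choose such an $\alpha$ slightly above $r$. Points of $E_t$ are then positions of undetected evaders, and $E_0$ is the disk of radius $R_0+r-\alpha$ with $n$ disks of radius $\alpha$ removed.

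\section{}
We prove the two inequalities used in Lemma~\ref{lem:LQ}. By symmetry and continuity we may take $\omega>0$, $k\ge1$ and $\omega\ne k$. Recall that $\kappa=1.2898\ldots$

Put $z=\pi\omega$. For $z\le3$, Taylor bounds for the cosine give
\[
\hat G-\hat B\le\frac{\pi^2}3\Bigl(1-\frac{z^2}{10}+\frac{z^4}{280}\Bigr)-\kappa\Bigl(1-\frac{z^2}6\Bigr),
\]
which is at most $2-0.11z^2+0.012z^4\le2$. For $z\ge3$ we have $\hat G-\hat B\le\pi^2(1+z)/z^3+\kappa/z<1.9$.

To prove (\ref{eq:F}), put $y=\omega-k$ and $m=\omega+k$. Then
\begin{multline*}
F_k=2k^2-2y^2m^2-\kappa\omega my\,\frac{\sin\pi y}{\pi}\\
+(k^2+\omega^2)\Bigl(\frac{\sin\pi y}{\pi\omega}-\cos\pi y\Bigr).
\end{multline*}

\emph{Case $|y|\ge1$.} The last bracket is at most $2$, $|\sin\pi y|\le\pi(|y|-1)$, and $\kappa<2$. Hence $-F_k/2\ge m^2|y|-2k^2-\omega^2$. The right side is positive for $y\ge1$. For $y\le-1$ we have $k\ge2$. The right side is then concave in $\omega\in[0,k-1]$, with nonnegative end values $k^3-2k^2$ and $k^2-2k$.

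\emph{Case $k=1$, $\omega<1$.} Put $x=1-\omega^2$. The function $\hat G$ is a multiple of $\omega^{-3/2}J_{3/2}(\pi\omega)$, whose zeros $\pm\omega_l$ are real with $\omega_l>1$. Since $\hat G(1)=1$, the product formula for this Bessel function reads $\hat G=\prod_l(1+x/(\omega_l^2-1))$. So $\hat G$ is a power series in $x$ with nonnegative coefficients. From $\hat G'(1)=-3$ and $\hat G''(1)=12-\pi^2$,
\[
\hat G\ge1+\tfrac32x+\tfrac{15-\pi^2}8x^2\ge1+1.5x+0.64x^2 .
\]
Similarly, $\hat B=\frac{\kappa x}2\prod_{l\ge2}(1+x/(l^2-1))\ge0.64x+0.48x^2$. Therefore
\[
-F_1/\omega^2=(2-x)\hat G+x\hat B-2-2x\ge0.42x^2-0.16x^3\ge0 .
\]

\emph{Remaining cases.} Now $x=|y|<1$. Put $\Sigma=\sin(\pi x)/(\pi x)$ and
\[
a=4+\kappa\Sigma-\frac{1-\cos\pi x}{x^2},\qquad \beta=\frac{1-\Sigma}{x^2}+\frac{\kappa\Sigma}2 .
\]
Rearranging gives
\[
\frac{F_k}{y^2}=-\frac{m^2a}2-my\beta+\sin^2\frac{\pi x}2-\frac k\omega\Sigma .
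\]
With $z=\pi x$, we have $\Sigma\ge1-\frac{z^2}6+\frac{z^4}{120}-\frac{z^6}{5040}$, $\Sigma\le1-x^2$, and $1-\cos z\le\frac{z^2}2-\frac{z^4}{24}+\frac{z^6}{720}$. These yield
\[
a\ge0.35+1.4x^2\ge1.4x,\qquad 0\le\beta\le2.29-1.26x^2 .
\]
If $y>0$, then $m\ge2$ and $F_k/y^2\le-2a+\pi^2x^2/4<0$. If $y<0$, then $k\ge2$ and $m\ge4-x\ge3$, so
\[
ma/2-x\beta\ge x(0.51-0.7x+1.26x^2)\ge0.9x^2 .
\]
Also $\sin^2(\pi x/2)-\Sigma\le\min\{1,\,4.12x^2-1\}\le2.06x^2$. Since $k>\omega$, we get $F_k/y^2\le-2.7x^2+2.06x^2<0$.

\section{}
We prove Lemma~\ref{lem:window}. Set $t_1=0$ and use polar coordinates $(\rho,\theta)$ about $b(0)=0$, with unit vectors $e_\rho,e_\theta$. We may assume that $\Ly(t_2)<\Ly(0)$. Implied constants depend only on $T$, $\delta$ and the test functions used.

\emph{Step 1: Rough bounds.} Integrating (\ref{eq:area}) gives
\begin{equation}
\int_0^{t_2}(P-2\pi V+I)\,dt=O(1).
\label{eq:rough}
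\end{equation}
By (\ref{eq:transport}), $|E_t\triangle E_{t'}|=O(V|t-t'|+1)$. So for round times,
\begin{equation}
|b(t)-b(t')|=O(|t-t'|+1/V).
\label{eq:b}
\end{equation}
Hence $H=\max_{\partial\Omega}|\rho-V|$ is $O(\sqrt V)$ at every round time. Every ray from the origin meets $\partial\Omega$, and $\int_{\partial\Omega}|d\theta|\le\ell_0/(V-H)=2\pi+O(V^{-1/2})$. Thus the rays that meet $\partial\Omega$ more than once have angular measure $O(V^{-1/2})$. For the same reason, for bounded $\psi(\theta)$,
\begin{equation}
\frac1V\int_{\partial\Omega}\psi=\int\psi\,d\theta+O(V^{-1/2})\sup|\psi| .
\label{eq:unif}
\end{equation}
This also holds with $\Gamma_0$ in place of $\partial\Omega$, since the two sets differ by length $O(1)$.

\emph{Step 2: The shape at a round time.} Let $X=\nabla\Phi$. Then $|X|\le1$, $|\nabla X|=O(1/V)$, and $X=e_\rho$ on $\partial\Omega$. Put
\[
D=\int_{\Gamma_0}(1-X\cdot\nu),\qquad N=\int_{\partial\Omega}|e_\theta\cdot\nu| .
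\]
We have
\begin{equation}
|X|^2(e_\theta\cdot\nu)^2\le2(1-X\cdot\nu),
\label{eq:tilt}
\end{equation}
so $N\le20+\sqrt{2PD}$ and $N^2=O(1+VD)$. The oscillation of $\rho$ on $\partial\Omega$ is at most $N$.

Let $V+\zeta(\theta)$ be the length of the intersection of $\Omega$ with the ray of angle $\theta$. Integration along rays gives
\begin{align}
|\Omega|&=\tfrac12\textstyle\int(V+\zeta)^2d\theta+O(N^2V^{-1/2}),\label{eq:star}\\
\textstyle\int\zeta\,d\theta&=(A-\pi V^2)/V+O((1+H^2)/V),\label{eq:m0}\\
\textstyle\int\zeta e_\rho\,d\theta&=\pi b+O((1+H^2)/V).\label{eq:m1}
\end{align}
Since $A\le P^2/(4\pi)$, the coefficients $\zeta_0,\zeta_{\pm1}$ are $O(1)$. It follows that $H^2=O(1+VD)$. For Lipschitz $\psi(\theta)$, the divergence theorem applied to $\psi e_\theta$ gives
\begin{equation}
\int\psi'\zeta\,d\theta=\int_{\partial\Omega}\psi\,e_\theta\cdot\nu .
\label{eq:ang}
\end{equation}
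In particular $|k\zeta_k|\le N$. Let $\zeta^*$ be $\zeta$ with its modes $0,\pm1$ removed, and take for $\psi$ its primitive with mean zero. Then $\|\psi\|_2\le\frac12\|\zeta^*\|_2$ and $\sup|\psi|=O(\|\zeta^*\|_2)$. By (\ref{eq:unif}), (\ref{eq:tilt}), (\ref{eq:ang}) and the Cauchy--Schwarz inequality,
\[
\|\zeta^*\|_2\le O(1)+\sqrt{\bigl(\tfrac12+O(V^{-1/2})\bigr)VD}.
\]
Thus, for large $V$,
\begin{equation}
\int\zeta^2d\theta\le VD+O(1).
\label{eq:coerc}
\end{equation}

\emph{Step 3: Proof of (a).} Let $\Ly_0=A-\frac{2r}{\bar V}\sum_i\Phi(z_i)$. At times that are not round, (\ref{eq:area}) gives $\Ly_0'\ge M-20-2\pi\ge1$. At round times we write
\[
A'=D+\int_{\partial E_t}X\cdot\nu-\sum_ia_i\cdot\bigl(v_i-X(z_i)\bigr)+O\Bigl(\frac1{nV}\Bigr).
\]
We use the relative speed estimate $|v_i-X|\le\bar V-v_i\cdot X/\bar V$, which follows by squaring. It gives
\[
\Ly_0'\ge D+\int_{\partial E_t}X\cdot\nu-2\pi\bar V-O\Bigl(\frac1{nV}\Bigr).
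\]
The main curve contributes $\int_\Omega\rho^{-1}=\int(V+\zeta)\,d\theta$ to the integral. The minor curves contribute $(A-|\Omega|-J)/V$, where
\[
J=\sum_{j\ge1}\pm\int_{\Omega_j}(1-V\operatorname{div}X)=O(1).
\]
Using (\ref{eq:star}) and $2V\bar V\le2V^2+1$, we obtain
\begin{multline}
V\Ly_0'\ge(A-\pi V^2)-\pi+VD-\tfrac12\textstyle\int\zeta^2d\theta-J\\
-O\bigl(V^{-1/2}(1+VD)+1/n\bigr).
\label{eq:energy}
\end{multline}
By (\ref{eq:coerc}), this is at least $A-\pi V^2+VD/3-O(1)$. Moreover $\Ly(0)=\Ly_0(0)$, and at time $t_2$,
\begin{equation}
V(\Ly-\Ly_0)=2r\sum_iX(z_i)\cdot b+O(1/V)=O(1).
\label{eq:jump}
\end{equation}
Integrating over $[0,t_2]$ proves (a) when $V\ge\pi c$. Since $\Ly(t_2)<\Ly(0)$, it also shows that the times that are not round have measure $O(1/V)$, and that
\begin{equation}
\int_{\rm round}(A-\pi V^2+VD)\,dt=O(1).
\label{eq:apriori}
\end{equation}

\emph{Step 4: The sweepers stay near the front.} If $|f|+V|\nabla f|=O(1)$, then (\ref{eq:transport}) gives
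\begin{equation}
\frac d{dt}\int_{E_t}f=\int_{\Gamma_0}f-2rV\sum_if(z_i)+O(1+I).
\label{eq:balance}
\end{equation}
Take $f=\min\{1,|\rho/V-1|\}$. This function is $O(V^{-1/2})$ on all of $E_0\triangle E_{t_2}$ except for area $O(1)$. So the left side integrates to $O(\sqrt V)$. At round times $\int_{\Gamma_0}f=O(\sqrt V)$, and by (\ref{eq:rough}) the other times contribute $O(1)$ in total. Hence
\begin{equation}
\int_0^{t_2}\frac1n\sum_if(z_i)\,dt=O(V^{-1/2}).
\label{eq:near}
\end{equation}

Let $\Gamma'$ be the union of the minor curves. We have $|1-V\operatorname{div}X|=O(f)$. Each minor region has area $O(\ell_j)$, and $f$ varies on it by $O(1/V)$. So $J=O(\int_{\Gamma'}f+1/V)$. The divergence theorem gives $\int_{\Gamma'}fX\cdot\nu=O(1/V)$. Splitting $\int_{\Gamma'}f(1-X\cdot\nu)$ into its free and contact parts, we get
\[
\int_{\Gamma'}f\le D+4\pi r\sum_if(z_i)+O(1/V).
\]
By (\ref{eq:apriori}) and (\ref{eq:near}), $\int_{\rm round}|J|\,dt=O(V^{-1/2})$.

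\emph{Step 5: Passage to the limit.} Suppose that (b) fails along a sequence with $V,n\to\infty$ and $t_2\to\tau\in[T,T+1]$. We pass to subsequences freely. For smooth $\psi(\theta)$ put $\tilde\psi=\psi|X|$, and define
\begin{align*}
\langle s^V,\psi\rangle&=2r\textstyle\sum_i\tilde\psi(z_i),\\
\langle j^V,\psi\rangle&=2r\textstyle\sum_i\tilde\psi(z_i)\,v_i\cdot e_\theta/V .
\end{align*}
Then $|j^V|\le s^V$, and $\langle s^V,\psi\rangle$ is uniformly Lipschitz in $t$. So $s^V\to s$ weakly, uniformly in $t$, and $j^V\to j$ weakly in $(\theta,t)$, with $|j|\le s$. By (\ref{eq:near}) and the chain rule, $s$ has mass $2\pi$ and $s_t+j_\theta=0$.

Let $U_\psi(t)=V^{-1}\int(\mathbf 1_{E_t}-\mathbf 1_{\rho<V})\tilde\psi$. At round times,
\[
U_\psi=\textstyle\int\psi\zeta\,d\theta+O((1+H^2)/V).
\]
The error is bounded, and by (\ref{eq:apriori}) it tends to zero in $L^2(dt)$. By (\ref{eq:rough}), (\ref{eq:unif}) and (\ref{eq:balance}), $U_\psi'\to\int\psi\,d\theta-\langle s,\psi\rangle$ in $L^1(dt)$. By (\ref{eq:coerc}) and (\ref{eq:apriori}), $U_\psi=O(1)$ at some time. Hence $U_\psi$ converges uniformly.

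Set $\zeta=0$ at times that are not round. Each $\zeta_k$ then converges in $L^2(dt)$, and $\int|\zeta_k|^2dt=O(k^{-2})$ uniformly in $k$. So $\zeta$ converges strongly in $L^2(d\theta\,dt)$. The limit, which we also call $\zeta$, satisfies $\zeta_t=1-s$. By (\ref{eq:m0}) and (\ref{eq:apriori}) it has $\zeta_0=0$. By (\ref{eq:b}) and (\ref{eq:m1}), its first harmonic is the limit of $b(t)\cdot e_\rho$, uniformly over round times. In particular, that harmonic vanishes at $t=0$.

We next bound $D$ from below. Adding the minor curves to (\ref{eq:ang}), with $\tilde\psi$ in place of $\psi$, changes it by $O(1/V)$. So before the limit, at round times,
\[
\int\psi'\zeta\,d\theta+\sum_i\tilde\psi(z_i)\,a_i\cdot e_\theta=\int_{\Gamma_0}\tilde\psi\,e_\theta\cdot\nu+O(1/V).
\]
The mean over $i$ of $|a_i/(2r)-v_i/V|^2$ is at most $I/(\pi V)$. So the sum differs from $\langle j^V,\psi\rangle$ by $o(1)$ in $L^1(dt)$. By (\ref{eq:unif}) and (\ref{eq:tilt}), the right side is at most $VD+\frac12\int\psi^2d\theta+o(1)$. Let $\psi$ depend smoothly on $t$, integrate, pass to the limit, and take the supremum over $\psi$. This shows that $\zeta_\theta-j\in L^2$ and
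\[
\tfrac12\iint(\zeta_\theta-j)^2d\theta\,dt\le\liminf\int_{\rm round}VD\,dt .
\]

Finally, integrate (\ref{eq:energy}), add (\ref{eq:jump}), and divide by $\pi$. Since $\Ly(t_2)<\Ly(0)$ and $A-\pi V^2\ge\pi c$, the limit is
\begin{multline*}
0\ge(c-1)\tau+\int_0^\tau\sum_k\bigl(|ik\zeta_k-j_k|^2-|\zeta_k|^2\bigr)dt\\
+2\sum_{|k|=1}\zeta_k(\tau)\overline{s_k(\tau)} .
\end{multline*}
By (\ref{eq:limit}) and $\zeta_{\pm1}(0)=0$, the last term equals
\[
2\sum_{|k|=1}\int_0^\tau\bigl(\operatorname{Re}(ik\zeta_k\overline{j_k})-|s_k|^2\bigr)dt .
\]
The mixed terms with $|k|=1$ cancel, and we are left with $c\tau\le\sum_k\int_0^\tau Q_k\,dt$. This contradicts Lemma~\ref{lem:LQ} and proves (b).

\end{document}
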